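\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Rem}{Remark}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Def}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[2]{\medskip\noindent\underline{\textit{Step-#1}} : #2\par\nopagebreak}
\allowdisplaybreaks

\begin{document}
\title[Exact controllability of the Landau-Lifshitz-Bloch equation]
{Exact controllability to trajectories of the 2D and 3D Landau-Lifshitz-Bloch equation by two suitable coils with integrable currents}
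\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Landau-Lifshitz-Bloch equation above the Curie temperature, in a smooth bounded domain or on the torus, in dimension $n=2,3$. The applied field comes from finitely many fixed coils, and only their currents can be chosen. Suppose that the coil fields are smooth, that they are nowhere all parallel, and that their scalar products define an embedding of the body. We prove that every initial state in $H^2$, of any size, can be steered exactly onto every trajectory, in any time, by currents in $L^1$. In every smooth bounded domain the hypothesis holds for two affine fields with zero divergence and curl. We then show that the exponent one cannot be raised in general. On the torus, for a residual set of smooth coil families, no nonzero state can be steered to zero in any time by currents in $L^p$ with $p>1$. Thus, for generic families of at least $n+1$ coils on the torus, exact controllability to trajectories by $L^p$ currents holds if and only if $p=1$.
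\end{abstract}
\maketitle

\section{Introduction}
The Landau-Lifshitz-Bloch (LLB) equation of Garanin \cite{Ga} describes a ferromagnet at temperatures where the length of the magnetization varies along with its direction. Above the Curie temperature, with all physical constants set to one, the magnetization $m(x,t)\in\R^3$ in an applied field $u$ satisfies
\begin{equation}\label{LLB}
\begin{cases}
m_t=\Delta m+m\times\Delta m-(1+|m|^2)m+m\times u+u&\text{in }\Omega\times(0,T),\\
\partial_\nu m=0&\text{on }\partial\Omega\times(0,T).
\end{cases}
\end{equation}
Throughout the paper $n\in\{2,3\}$, and $\Omega$ is either a smooth bounded domain of $\R^n$ or the torus $\T^n=(\R/2\pi\mathbb Z)^n$. In the second case there is no boundary condition.

An experimenter cannot prescribe $u$ point by point. For this reason Patnaik and Sakthivel \cite{PS} studied fields of the form
\begin{equation}\label{coil}
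u(x,t)=\sum_{k=1}^NU_k(t)B_k(x),
\end{equation}
where $B_k$ is the field of the $k$-th coil and the current $U_k$ is the control. They minimize a cost which measures the distance to a desired magnetization, over currents in $L^2$ with box constraints, assuming small data when $n=3$. Behind this problem lies a more basic question. Can finitely many fixed coils bring the magnetization exactly to a desired state, and what kind of current does this take?

For a parabolic equation the natural targets are the states lying on trajectories. Linearization gives no reason to expect that they can be reached. At $m=0$ it produces heat equations with finitely many scalar inputs. In dimension at least two these are not null controllable, because the eigenvalues are too dense for the associated moment problem (see \cite{AI}).

{\bf A brief survey of related work.} Weak solutions of the LLB equation were constructed in \cite{Le}, and strong and regular solutions of the controlled equation in \cite{PS}. For the Landau-Lifshitz-Gilbert equation, control by low modes is studied in \cite{BHM}. Jiao and Tai \cite{JT} prove local exact controllability of that equation on $\T^2$, using a field that is an arbitrary function of space and time on an open subset.

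With finitely many scalar inputs, the method of Agrachev and Sarychev \cite{AS} yields \emph{approximate} controllability of many nonlinear equations, including parabolic equations in any dimension \cite{Ne}. Buffe, Duca and Parada \cite{BDP} extend this to compact manifolds, under an embedding hypothesis on the profiles which is close to ours. The closest exact result we know is due to Duca, Pozzoli and Urbani \cite{DPU}. For a nonlinear heat equation on $\T^d$ with bilinear control, they obtain approximate controllability between states of the same sign for all $d$, and exact controllability to the ground state for $d=1$.

The use of Lie brackets to generate polynomials in a parameter comes from ensemble control of the Bloch equation \cite{LK,BCR}, where different points do not interact. On the negative side, Beauchard and Marbach \cite{BM} showed how a coercive quadratic term in an uncontrollable direction can prevent small-time local null controllability of a one-dimensional parabolic equation.

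{\bf Main contributions of the paper.} Under an explicit hypothesis (H) on smooth coils, we prove that \eqref{LLB}--\eqref{coil} is globally exactly controllable to every trajectory, in arbitrary time, by currents in $L^1$ (Theorem \ref{T1}). In a bounded domain, two magnetostatic fields satisfy (H). No smallness is assumed, even for $n=3$, and we do not need global regularity for arbitrary currents.

The proof alternates bursts of short pulses with periods of diffusion, as in the method of Lebeau and Robbiano \cite{LR} (see also \cite{Ma}). In place of their spectral inequality we use a bound on the cost of Lie brackets of growing length. The brackets are realized along small closed loops, in the spirit of the return method \cite{Co}.

Our second result shows that $L^1$ is the right class for such a theorem. On the torus, for generic smooth coils, no current in any $L^p$ with $p>1$ brings a nonzero state to zero (Theorem \ref{T2}). There is no restriction on the time, the number of coils, or the size of the state or the current. The obstruction is quadratic, as in \cite{BM}. When $p$ is close to one, however, brackets of high order compete with the usual quadratic term. We construct a rapidly oscillating twist of the coils which gives a sign to all of them at once.

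Section \ref{S2} states the results. Section \ref{S3} treats solutions with integrable currents, and section \ref{S4} studies the transformations produced by pulses. Theorems \ref{T1} and \ref{T2} are proved in sections \ref{S5} and \ref{S6}.

\section{Main Results, Function Spaces and Inequalities}\label{S2}

\subsection{Main Results}
We always assume that $B=(B_1,\dots,B_N)\in C^\infty(\overline\Omega;\R^3)^N$. Let $W^{2,4}_\nu$ be the space of functions in $W^{2,4}(\Omega;\R^3)$ which satisfy the boundary condition. Our state space is
\[
X:=(L^4,W^{2,4}_\nu)_{1/2,2}=B^1_{4,2}(\Omega;\R^3).
\]
It carries no boundary condition and is stable under products. Both $W^{2,4}_\nu$ and $C^\infty(\overline\Omega)$ are dense in it, and $H^2\hookrightarrow X\hookrightarrow W^{1,4}\hookrightarrow C(\overline\Omega)$ (see \cite{Am,Tr}). For a compact interval $I$ put
\[
\E(I):=C(I;X)\cap L^2(I;W^{2,4}_\nu),\qquad \F(I):=L^2(I;L^4)+L^1(I;X).
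\]

\begin{Def}
A trajectory on $I$ is a pair $(m,U)\in\E(I)\times L^1(I;\R^N)$ which satisfies \eqref{LLB}--\eqref{coil}.
\end{Def}

The regular solutions of \cite{PS} belong to $C(I;H^2)\cap L^2(I;H^3)$, so they are trajectories. Our hypothesis on the coils is the following.

\begin{enumerate}[(H)]
\item At each $x\in\overline\Omega$ the vectors $B_1(x),\dots,B_N(x)$ span at least a plane, and the Gram map
\[
G:=(B_k\cdot B_l)_{k\le l}:\overline\Omega\to\R^d,\qquad d=N(N+1)/2,
\]
is an injective immersion.
\end{enumerate}

\begin{Rem}
In any smooth bounded domain, (H) holds for
\[
B_1=e_1+\varepsilon\,(x_1,\,0,\,-x_3),\qquad B_2=e_2+\varepsilon\,(x_3,\,x_2,\,x_1-x_3)
\]
when $\varepsilon>0$ is small (for $n=2$, restrict to $x_3=0$). Indeed,
\[
(|B_1|^2,|B_2|^2,B_1\cdot B_2)=(1,1,0)+\varepsilon(2x_1,2x_2,x_3)+O(\varepsilon^2)
\]
in $C^1$ of a ball containing $\overline\Omega$. Both fields have zero divergence and curl in $\R^3$.
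\end{Rem}

\begin{Thm}[Exact controllability with $L^1$ currents]\label{T1}
Assume {\rm(H)}. Let $T>0$ and let $(m^*,U^*)$ be a trajectory on $[0,T]$. For every $m_0\in X$ there is a trajectory $(m,U)$ on $[0,T]$ such that
\[
m(0)=m_0,\qquad m(T)=m^*(T).
\]
It can be chosen so that $\|U-U^*\|_{L^1}+\|m-m^*\|_{\E([0,T])}\to0$ as $\|m_0-m^*(0)\|_X\to0$.
\end{Thm}

\begin{Cor}\label{C1}
Under {\rm(H)}, the set of states reachable from $m_0\in X$ at time $T>0$ by $L^1$ currents depends neither on $m_0$ nor on $T$. It is dense in $X$, and it contains $0$ and every equilibrium in $W^{2,4}_\nu$ of a constant current.
\end{Cor}

Recall that a set is residual if it contains a countable intersection of dense open sets.

\begin{Thm}[Generic failure with $L^p$ currents]\label{T2}
Let $\Omega=\T^n$ and $N\ge1$. There is a residual set of families $B\in C^\infty(\T^n;\R^3)^N$ with the following property. If $T>0$, $p>1$, and $(m,U)$ is a trajectory on $[0,T]$ with $U\in L^p(0,T;\R^N)$ and $m(T)=0$, then $m(0)=0$.
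\end{Thm}

\begin{Cor}[The threshold is $p=1$]\label{C2}
Let $\Omega=\T^n$ and $N\ge n+1$. For a residual set of smooth families $B$, the conclusions of Theorems \ref{T1} and \ref{T2} both hold. In particular, for every $m_0\in X\setminus\{0\}$, $T>0$ and $p\in[1,\infty]$, the state $m_0$ can be steered to $0$ at time $T$ by currents in $L^p$ if and only if $p=1$.
\end{Cor}

\begin{Rem}
The currents constructed for Theorem \ref{T1} consist of pulses which accumulate at one instant, and they need not satisfy the box constraints of \cite{PS}. For generic coils on the torus, Theorem \ref{T2} shows that no $L^2$ current, constrained or not, attains the target $0$ from $m_0\ne0$. We do not prove Theorem \ref{T2} in domains with boundary, and it does not exclude better currents for special coils.
\end{Rem}

\subsection{Inequalities}
We use three known results.

\begin{Lem}[Maximal regularity, see \cite{DHP}]\label{MR}
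Let $\mathcal K\subset C(\overline\Omega;\R^3)$ be compact. Let $a\in\mathcal K$, $I=[t_0,t_1]$ with $|I|\le1$, $y_0\in X$ and $f\in\F(I)$. The problem $y_t-\Delta y-a\times\Delta y=f$, $y(t_0)=y_0$, has a unique solution in $\E(I)$, and
\[
\|y\|_{\E(I)}\le C_{\mathcal K}\big(\|y_0\|_X+\|f\|_{\F(I)}\big).
\]
\end{Lem}

The matrix $v\mapsto v+a(x)\times v$ is normal, with eigenvalues $1$ and $1\pm i|a(x)|$. Thus the problems with frozen coefficients split into scalar Neumann problems, and the ellipticity and Lopatinskii-Shapiro conditions of \cite{DHP} hold. Sources in $L^1(I;X)$ are handled by Duhamel's formula, and uniformity in $a$ follows by perturbation.

\begin{Lem}[Smoothing, see {\cite[Section 14]{Am}}]\label{SM}
If $(m,0)$ is a trajectory on $[0,T]$, then $m(t)\in C^\infty(\overline\Omega)$ for $0<t<T$.
\end{Lem}

This is the regularity theorem for $W^{1,q}$ solutions, $q>n$, of normally parabolic systems in divergence form. It applies because $m\times\Delta m=\dv(m\times\nabla m)$.

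\begin{Lem}[Jackson's inequality, see \cite{BBL}]\label{JA}
Let $Q\subset\R^d$ be a closed cube and $j\ge1$. For $f\in C^j(Q)$ and $D\ge1$ there is a polynomial $P$ of degree at most $D$ with
\[
\|f-P\|_{C^1(Q)}\le C_jD^{1-j}\|f\|_{C^j(Q)}.
\]
\end{Lem}

We also recall that the absolute values of the coefficients of a polynomial $P$ of degree at most $D$ have sum at most $C^D\|P\|_{C(Q)}$. This follows by expanding $P$ in Chebyshev polynomials.

\section{Solutions with Integrable Currents}\label{S3}

\subsection{Existence and Stability}
The statements of this section rest on one perturbation lemma.

\begin{Lem}\label{PL}
For each compact $\mathcal K\subset X$ there are $\varepsilon_0,C_0>0$ with the following property. Let $I=[t_0,t_1]$ and $a\in\mathcal K$. Let $\widetilde m\in\E(I)$ solve \eqref{LLB}--\eqref{coil} with current $U$ and an additional source $f\in\F(I)$. Suppose that
\begin{equation}\label{small}
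|I|+\|U\|_{L^1(I)}+\|\widetilde m-a\|_{C(I;X)}+\|\widetilde m\|_{L^2(I;W^{2,4})}\le\varepsilon_0 .
\end{equation}
If $\delta:=\|z-\widetilde m(t_0)\|_X+\|f\|_{\F(I)}\le\varepsilon_0/C_0$, then there is a trajectory $(m,U)$ on $I$ with $m(t_0)=z$ and $\|m-\widetilde m\|_{\E(I)}\le C_0\delta$.
\end{Lem}

\begin{proof}
The difference $y=m-\widetilde m$ has to solve
\begin{align*}
y_t-\Delta y-a\times\Delta y={}&(\widetilde m-a+y)\times\Delta y+y\times\Delta\widetilde m\\
&+y\times u-y-|\widetilde m+y|^2(\widetilde m+y)+|\widetilde m|^2\widetilde m-f.
\end{align*}
On the ball $\|y\|_{\E(I)}\le\varepsilon_0$, the first line of the right-hand side is $C\varepsilon_0$-Lipschitz with values in $L^2(I;L^4)$. The second line is $C\varepsilon_0$-Lipschitz for the norm of $L^1(I;X)$. At $y=0$ the right-hand side equals $-f$. Lemma \ref{MR} and the contraction principle give the result.
\end{proof}

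\begin{Pro}\label{WP}
For every initial state in $X$ and every integrable current there is a unique trajectory on a short time interval. If $(m^*,U^*)$ is a trajectory on $[0,T]$, there are $\delta_*>0$ and $C_*\ge1$ such that the following hold for all $s\in[0,T)$.
\begin{enumerate}[(i)]
\item If $z,z'$ are within distance $\delta_*$ of $m^*(s)$ in $X$, the solutions with current $U^*$ which start from $z,z'$ at time $s$ exist on $[s,T]$. They differ by at most $C_*\|z-z'\|_X$ in $\E([s,T])$.
\item Every trajectory $(m,U^*)$ on $[s,T]$ satisfies
\[
\|m-m^*\|_{C([s,T];L^2)}+\|m-m^*\|_{L^2(s,T;H^1)}\le C_*\|m(s)-m^*(s)\|_{L^2}.
\]
\end{enumerate}
\end{Pro}

\begin{proof}
For local existence, apply Lemma \ref{PL} on a short interval, with $\widetilde m$ a fixed element of $W^{2,4}_\nu$ close to the initial state.

For (ii), test the equation for $y=m-m^*$ with $y$. The cubic term is monotone, and $(y\times u)\cdot y=0=(m\times\nabla y)\cdot\nabla y$. Hence
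\[
\frac12\frac{d}{dt}\|y\|_{L^2}^2+\|y\|_{H^1}^2\le\|\nabla m^*\|_{L^\infty}\|y\|_{L^2}\|\nabla y\|_{L^2}.
\]
Since $\nabla m^*\in L^2(0,T;L^\infty)$, Gronwall's inequality gives (ii), and also uniqueness.

For (i), take $\mathcal K=m^*([0,T])$. Divide $[0,T]$ into finitely many intervals on which $m^*$ satisfies \eqref{small} with $\varepsilon_0/2$. Applying Lemma \ref{PL} successively with $\widetilde m=m^*$, we see that for small $\delta_*$ both solutions exist and satisfy \eqref{small} on these intervals. Now apply the lemma again, with $\widetilde m$ the solution starting from $z'$.
\end{proof}

\subsection{Short Pulses}
For $\rho,a:\overline\Omega\to\R^3$, let $Z(\rho,a)$ be the affine vector field $z\mapsto z\times\rho+a$. We identify affine vector fields and affine maps of $\R^3$ with $4\times4$ matrices acting on $(z,1)$. They then belong to the Banach algebra $\mathfrak A:=C^2(\overline\Omega;\R^{4\times4})$, which acts continuously on $X$. Put $Z_k:=Z(B_k,B_k)$, so that $m\times u+u=\sum_kU_kZ_km$.

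A \emph{pulse sequence} is a product
\[
g=e^{s_qZ_{k_q}}\cdots e^{s_1Z_{k_1}},\qquad s_i\in\R,
\]
and its length is $|g|:=\sum_i|s_i|$. Divide $(0,1)$ into $q$ equal intervals. Let $V:(0,1)\to\R^N$ equal $qs_i$ times the $k_i$-th basis vector on the $i$-th interval. For $z\in X$, let $\Gamma$ solve $\Gamma'=\sum_kV_kZ_k\Gamma$ with $\Gamma(0)=z$. Then $\|V\|_{L^1}=|g|$, $\Gamma(1)=gz$, and
\begin{equation}\label{exc}
\|\Gamma-z\|_{C([0,1];X)}\le C|g|\,(1+\|z\|_X)\qquad\text{if }|g|\le1.
\end{equation}

\begin{Lem}\label{PU}
For small $\tau>0$, the solution starting from $z$ with current $\tau^{-1}V(t/\tau)$ exists on $[0,\tau]$. As $\tau\to0$,
\[
\|m-\Gamma(\cdot/\tau)\|_{C([0,\tau];X)}+\|m\|_{L^2(0,\tau;W^{2,4})}\to0 .
\]
\end{Lem}

\begin{proof}
Take $\mathcal K=\Gamma([0,1])$. Divide $[0,1]$ into finitely many intervals on which $\int|V|$ and the oscillation of $\Gamma$ are at most $\varepsilon_0/4$. Choose $\Gamma_\varepsilon\in C^1([0,1];W^{2,4}_\nu)$ within distance $\varepsilon$ of $\Gamma$ in $W^{1,1}(0,1;X)$.

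The function $\widetilde m(t)=\Gamma_\varepsilon(t/\tau)$ has norm at most $C_\varepsilon\sqrt\tau$ in $L^2(0,\tau;W^{2,4})$. It solves the equation with a source of norm at most $C\varepsilon+C_\varepsilon\sqrt\tau$ in $\F([0,\tau])$. Apply Lemma \ref{PL} on the rescaled intervals, let $\tau\to0$, and then let $\varepsilon\to0$.
\end{proof}

\section{The Transformations Generated by the Coils}\label{S4}
In this section we assume (H).

\subsection{Lie Brackets}
The Jacobi identity gives the matrix commutator
\[
[Z(\rho,a),Z(\rho',a')]=-Z(\rho\times\rho',\ \rho\times a'+a\times\rho').
\]
For a word $\mathbf k=(k_1,\dots,k_j)$, put $W_{\mathbf k}:=B_{k_1}\times(B_{k_2}\times(\cdots\times B_{k_j}))$. By induction,
\begin{equation}\label{word}
Z_{\mathbf k}:=Z(W_{\mathbf k},\,jW_{\mathbf k})=(-1)^{j-1}\ad Z_{k_1}\cdots\ad Z_{k_{j-1}}Z_{k_j}.
\end{equation}

Let $F_1,\dots,F_\varkappa$ list the fields $W_{\mathbf k}$ for words of length two or three, and let $l_i$ be the corresponding lengths. They span $\R^3$ at each point. Indeed, if $W=B_k\times B_l\neq0$, then $W$, $B_k\times W$, $B_l\times W$ form a basis. Hence there are smooth fields $F_i^\sharp$ with $v=\sum_i(v\cdot F_i^\sharp)F_i$ for all $v\in\R^3$.

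Let $\mathsf E=\sum_i\xi_i\partial_{\xi_i}$ be the Euler operator on $\R^d$, and fix a cube $Q\supset G(\overline\Omega)$. For $r\in C^\infty(\R^d;\R^\varkappa)$ define
\[
Z[r]:=Z\Big(\sum_ir_i(G)F_i,\ \sum_i(2\mathsf Er_i+l_ir_i)(G)F_i\Big).
\]

\begin{Lem}\label{AL}
If $P$ is a polynomial map of degree at most $D$, then $Z[P]=\sum c_{\mathbf k}Z_{\mathbf k}$, where the words have length at most $2D+3$ and $\sum|c_{\mathbf k}|\le C^D\|P\|_{C(Q)}$.
\end{Lem}

\begin{proof}
Expanding the inner double cross products gives, for $a,b,c,v\in\R^3$,
\[
2(a\cdot b)\,c\times v=-b\times(a\times(c\times v))-c\times(a\times(b\times v))+(a\times(c\times b))\times v .
\]
(Identities of this kind go back to Razmyslov \cite{Ra}.) Take coil fields for $a,b,c$, and take $v=W_{\mathbf k'}$. By the Jacobi identity, the last term is a signed sum of four fields $W_{\mathbf k}$.

Thus, if $\mathbf k$ has length $j\ge2$, then $(B_k\cdot B_l)W_{\mathbf k}$ is a combination of the fields of words of length $j+2$, with coefficients of total size at most $3$. For a monomial $G^\sigma$ of degree $q$, it follows that $G^\sigma F_i$ is such a combination for words of length $2q+l_i$, with total size at most $3^q$. By \eqref{word}, the same combination of the $Z_{\mathbf k}$ equals $Z(G^\sigma F_i,(2q+l_i)G^\sigma F_i)$. Now sum over the monomials of $P$.
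\end{proof}

The rotation and translation parts of $Z[r]$ are tied together. We can still prescribe the value of $Z[r]$ at a given state, by solving a transport equation.

\begin{Lem}\label{TL}
For $z,y\in C^\infty(\overline\Omega;\R^3)$ there is a smooth $r$, depending smoothly on parameters in $z$ and $y$, with $Z[r]z=y$. If $K\ge1$, $\|z\|_{C^j}\le c_jK^j$ and $\|y\|_{C^j}\le c_jK^jb$ for all $j\ge0$, then
\[
\|r\|_{C^j(Q)}\le C_jK^jb,
\]
where $C_j$ is independent of $K$ and $b$.
\end{Lem}

\begin{proof}
The map $G$ is an embedding and $0\notin G(\overline\Omega)$. So there is a linear map $f\mapsto f^e$ from $C^\infty(\overline\Omega)$ to $C^\infty(\R^d)$, bounded in every $C^j$, such that $f^e\circ G=f$ and $f^e$ is supported in a fixed compact subset of $\R^d\setminus\{0\}$. The equation $Z[r]z=y$ holds if
\[
2\mathsf Er_i+l_ir_i+\sum_{j}\big((z\times F_j)\cdot F_i^\sharp\big)^e\,r_j=(y\cdot F_i^\sharp)^e,\qquad i=1,\dots,\varkappa .
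\]
This is a linear ordinary differential system along each ray from the origin. Take the solution which vanishes near the origin. The coefficients are bounded independently of $K$, so Gronwall's inequality gives the estimate for $j=0$. Differentiation in polar coordinates and induction give the others.
\end{proof}

\begin{Pro}\label{AP}
For $z_0,z_1\in C^\infty(\overline\Omega;\R^3)$ and $\varepsilon>0$ there is a pulse sequence $g$ with $\|gz_0-z_1\|_X<\varepsilon$.
\end{Pro}

\begin{proof}
Let $\mathcal H$ be the closure in $\mathfrak A$ of the set of pulse sequences. By the Lie-Trotter product and commutator formulas, the set of $Z$ such that $e^{tZ}\in\mathcal H$ for all $t\in\R$ is a closed Lie subalgebra. It contains $Z[P]$ for polynomial $P$ by Lemma \ref{AL}, and hence $Z[r]$ for every smooth $r$.

Put $z_t=(1-t)z_0+tz_1$. By Lemma \ref{TL}, $\partial_tz_t=Z[r_t]z_t$ for a smooth family $r_t$. Therefore
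\[
e^{Z[r_{(q-1)/q}]/q}\cdots e^{Z[r_0]/q}z_0\to z_1\quad\text{in }C^2\text{ as }q\to\infty,
\]
and these products belong to $\mathcal H$.
\end{proof}

\subsection{A Quantitative Correction}
The next proposition is the main step towards Theorem \ref{T1}. Two features matter: the exponent $3/5$ exceeds $1/2$, and the required smallness of $\delta$ is only slightly more than exponential in $D$.

\begin{Pro}\label{QC}
For each $R>0$ there are $C_1,D_0$ with the following property. Let $D\ge D_0$ be an integer, and let
\[
\|z\|_X\le R,\qquad\|y\|_{H^1}\le\delta\le\exp(-D^{21/20}).
\]
Then there is a pulse sequence $g$ with
\[
|g|\le C_1D^{-2},\qquad\|gz-z\|_X\le\delta^{1/2},\qquad\|gz-z-y\|_{L^2}\le C_1D^{-3/5}\delta .
\]
\end{Pro}

\begin{proof}
\step{I}{Approximation by brackets.}
Extend $z$ and $y$ outside $\Omega$. Mollify $z$ at scale $1/K$, where $K=D^{9/10}$, and mollify $y$ at scale $D^{-3/5}$. Since $X\hookrightarrow L^\infty\cap H^1$ and $H^1\hookrightarrow L^6$, the resulting functions satisfy
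\begin{gather*}
\|z-z'\|_{L^2}\le CK^{-1},\qquad\|z'\|_{C^j}\le C_jK^j,\\
\|y-y'\|_{L^2}\le CD^{-3/5}\delta,\qquad\|y'\|_{C^j}\le C_jK^jb,\qquad b:=D^{3/10}\delta .
\end{gather*}
Solve $Z[r]z'=y'$ by Lemma \ref{TL}. Lemma \ref{JA} with $j=30$ gives $P$ of degree at most $D$ with $\|r-P\|_{C^1(Q)}\le CD^{-2}b$. Since $Z[r]z-Z[r]z'=(z-z')\times\sum_ir_i(G)F_i$, we obtain
\begin{equation}\label{q1}
\|Z[P]z-y\|_{L^2}\le C\big(D^{-2}b+K^{-1}b+D^{-3/5}\delta\big)\le CD^{-3/5}\delta .
\end{equation}
By Lemma \ref{AL}, $Z[P]$ is a combination of brackets $Z_{\mathbf k}$ of length at most $q:=2D+3$, with coefficients of total size at most $C^q\delta$.

\step{II}{Brackets as combinations of conjugates.}
Let $\mathbf k=(k_1,\dots,k_{j+1})$ with $j<q$. For signs $\varsigma\in\{\pm1\}^j$ put
\[
g_\varsigma(\tau)=e^{\varsigma_1\tau Z_{k_1}}\cdots e^{\varsigma_j\tau Z_{k_j}},\qquad Y_\varsigma(\tau)=g_\varsigma(\tau)Z_{k_{j+1}}g_\varsigma(\tau)^{-1}.
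\]
Then
\begin{equation}\label{sinh}
2^{-j}\sum_\varsigma\varsigma_1\cdots\varsigma_j\,Y_\varsigma(\tau)=\sinh(\tau\ad Z_{k_1})\cdots\sinh(\tau\ad Z_{k_j})Z_{k_{j+1}},
\end{equation}
and the coefficient of $\tau^j$ in this expression is $\pm Z_{\mathbf k}$.

Let $h=D^{-3N-3}$, and let $Y^\flat_\varsigma$ be the Taylor polynomial of $Y_\varsigma$ of degree $2q$ in $\tau$. For $0\le\tau\le h$ and large $D$,
\[
\|Y_\varsigma(\tau)\|_{\mathfrak A}\le C,\qquad\|Y_\varsigma(\tau)-Y^\flat_\varsigma(\tau)\|_{\mathfrak A}\le C\sum_{i>2q}\frac{(Cqh)^i}{i!}\le(Ch)^{2q}.
\]
By Lagrange interpolation, the coefficient of $\tau^j$ in a polynomial of degree $2q$ is a combination of its values at $2q+1$ equally spaced points of $[0,h]$, with weights of total size at most $C^qh^{-j}$. Apply this to the Taylor polynomial of \eqref{sinh}, and sum over $\mathbf k$. We get
\begin{equation}\label{q2}
Z[P]=\sum_is_iY_i^\flat,\qquad\sum_i|s_i|\le C^qh^{-q}\delta\le e^{CD\log D}\delta\le\delta^{3/4}.
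\end{equation}
Here $Y_i^\flat$ is the truncation of a conjugate $Y_i=g_iZ_{k(i)}g_i^{-1}$ with $|g_i|\le qh$.

\step{III}{Reduction of the number of terms.}
The entries of each $Y_i^\flat$ are polynomials of degree at most $2q+1$ in the $3N$ components of $B$. So all the $Y_i^\flat$ lie in a space of dimension at most $16(2q+2)^{3N}$. As in Carath\'eodory's theorem, a linear relation among them allows us to remove one term from \eqref{q2} without increasing $\sum|s_i|$. We may therefore assume that there are at most $CD^{3N}$ terms.

Now define
\[
g:=\prod_ig_i\,e^{s_iZ_{k(i)}}g_i^{-1}=\prod_ie^{s_iY_i}.
\]
Then $|g|\le\delta^{3/4}+CD^{3N}qh\le CD^{-2}$ and $\|g-\mathrm{Id}\|_{\mathfrak A}\le C\delta^{3/4}$. Moreover,
\[
\|g-\mathrm{Id}-Z[P]\|_{\mathfrak A}\le C\delta^{3/2}+(Ch)^{2q}C^qh^{-q}\delta\le D^{-1}\delta
\]
for large $D$. Together with \eqref{q1}, this proves the proposition.
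\end{proof}

\section{Exact Controllability with Integrable Currents}\label{S5}

\begin{proof}[Proof of Theorem \ref{T1}]
\step{I}{States close to the target.}
Let $\delta_*,C_*$ be given by Proposition \ref{WP}. Let $C_1$ be given by Proposition \ref{QC} with $R=\|m^*\|_{C([0,T];X)}+\delta_*$. Put
\[
D_j=\lfloor j^{9/10}\rfloor,\qquad\sigma_j=(4C_1C_*)^2D_j^{-6/5}.
\]
The series $\sum\sigma_j$ and $\sum D_j^{-2}$ converge, and $2^{-j}\le\exp(-D_j^{21/20})$ for large $j$. Fix $j_0$ so large that Proposition \ref{QC} applies with $D=D_j$, $\delta=2^{-j}$ and gives $|g|\le1$ for all $j\ge j_0$, and so that
\[
2\sum_{j\ge j_0}\sigma_j<\frac T2,\qquad 2C_*\sum_{j\ge j_0}2^{-j/2}\le\frac{\delta_*}4 .
\]

Let $s\in[0,T/2]$. Suppose that the state $z$ at time $s$ satisfies
\begin{equation}\label{close}
\|z-m^*(s)\|_{H^1}\le2^{-j_0},\qquad C_*\|z-m^*(s)\|_X\le\delta_*/4 .
\end{equation}
For $j\ge j_0$ we construct times $t_j\le s+2\sum_{j_0\le i<j}\sigma_i$ and trajectories $(m^j,U^j)$ on $[s,T]$. They satisfy $m^j(s)=z$, $U^j=U^*$ after $t_j$, and
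\begin{equation}\label{ind}
\|(m^j-m^*)(t_j)\|_{H^1}\le2^{-j},\qquad\|m^j-m^*\|_{\E([t_j,T])}\le\frac{\delta_*}4+2C_*\sum_{j_0\le i<j}2^{-i/2}.
\end{equation}
We start with $t_{j_0}=s$ and $U^{j_0}=U^*$.

Given $(m^j,U^j)$, apply Proposition \ref{QC} to the state $m^j(t_j)$, with $y=(m^*-m^j)(t_j)$, $D=D_j$ and $\delta=2^{-j}$. Define $U^{j+1}$ by replacing $U^j$, on a short interval $[t_j,t_j']$, with the current that performs the resulting pulse sequence. By Lemma \ref{PU}, estimate \eqref{exc}, and the continuity of $m^j$ and $m^*$, we can choose $t_j'\le t_j+\sigma_j$ so that
\begin{gather*}
\|m^{j+1}-m^j\|_{\E([t_j,t_j'])}\le CD_j^{-2},\qquad\|(m^{j+1}-m^j)(t_j')\|_X\le2\cdot2^{-j/2},\\
\|(m^{j+1}-m^*)(t_j')\|_{L^2}\le2C_1D_j^{-3/5}2^{-j}.
\end{gather*}
Both $m^j(t_j')$ and $m^{j+1}(t_j')$ are within distance $\delta_*$ of $m^*(t_j')$. By Proposition \ref{WP}(i), $m^{j+1}$ continues up to time $T$, and
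\[
\|m^{j+1}-m^j\|_{\E([t_j',T])}\le2C_*2^{-j/2}.
\]
By Proposition \ref{WP}(ii), there is $t_{j+1}\in(t_j',t_j'+\sigma_j]$ with
\[
\|(m^{j+1}-m^*)(t_{j+1})\|_{H^1}\le\sigma_j^{-1/2}\,C_*\cdot2C_1D_j^{-3/5}2^{-j}=2^{-j-1}.
\]
This proves \eqref{ind} for $j+1$.

The intervals $[t_j,t_j']$ are disjoint, and
\[
\|m^{j+1}-m^j\|_{\E([s,T])}+\|U^{j+1}-U^j\|_{L^1}\le C\big(D_j^{-2}+2^{-j/2}\big)+\int_{t_j}^{t_j'}|U^*|\,dt .
\]
Hence $(m^j,U^j)$ converges in $\E([s,T])\times L^1$ to a trajectory $(m,U)$. Proposition \ref{WP}(ii) gives $\|m^j(T)-m^*(T)\|_{L^2}\le C_*2^{-j}$, so $m(T)=m^*(T)$.

The sum of the last bounds over $j\ge j_0$ tends to zero as $j_0\to\infty$. Taking $s=0$, we obtain the final assertion of the theorem.

\step{II}{Arbitrary initial states.}
Use the zero current up to a small time $s_0<T/2$. By Lemma \ref{SM}, the state $m(s_0)$ is smooth. Smooth functions are dense in $X$, so Proposition \ref{AP} provides pulse sequences $g$ with $gm(s_0)$ arbitrarily close to $m^*(s_0)$. By Lemma \ref{PU}, we can therefore reach a state satisfying \eqref{close} at some time $s\in(s_0,T/2]$. Step-I completes the proof.
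\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $z$ be the final state of some trajectory, and let $T>0$. Restrict that trajectory to a final interval of length $\tau<T$. By Theorem \ref{T1}, any $m_0$ can be steered to $0$ in time $T-\tau$, and then to $z$ in time $\tau$. So the reachable set is the set of final states of all trajectories. It contains the equilibria, and it is dense by Proposition \ref{AP} and Lemma \ref{PU}.
\end{proof}

\section{Failure of Exact Controllability for $p>1$}\label{S6}
In this section $\Omega=\T^n$, $A:=1-\Delta$, and $\langle f\rangle$ is the mean value of $f$. Hypothesis (H) is not assumed.

For an integer $M\ge2$, let $\mathfrak B_M$ be the set of smooth families $B$ for which \eqref{LLB}--\eqref{coil}, written in divergence form, has a continuous distributional solution on $[0,M]$ with
\begin{equation}\label{bad}
\|U\|_{L^{1+1/M}(0,M)}+\|m\|_{L^\infty(0,M;W^{1,4})}\le M,\qquad\|m(1/M)\|_{L^2}\ge1/M,\qquad m(M)=0 .
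\end{equation}
We extend $m$ and $U$ by zero to later times. The equation bounds $m_t$ in $L^{1+1/M}(0,M;H^{-1})$. Interpolation with the bound in $W^{1,4}$ gives
\begin{equation}\label{hol}
\|m(t)-m(t')\|_{L^\infty}\le C|t-t'|^{\gamma_0},
\end{equation}
where $\gamma_0>0$ depends only on $M$, and $C$ only on $M$ and $\|B\|_{L^\infty}$.

By the Arzel\`a-Ascoli theorem and weak compactness, $\mathfrak B_M$ is closed. A family for which the conclusion of Theorem \ref{T2} fails belongs to $\mathfrak B_M$ for large $M$. It therefore suffices to show that each $\mathfrak B_M$ has empty interior.

The plan is as follows. We perturb the coils so that one Fourier mode of $m$ receives nothing from the brackets of the control fields, up to a high order. Since $m$ reaches zero, the nonlinear contributions to this mode must cancel. The perturbation is designed so that they cannot.

\begin{proof}[Proof of Theorem \ref{T2}]
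Suppose that $\mathfrak B_M$ contains all smooth families in some open ball of $C^{k_0}$, with $k_0\ge2$. Let $\gamma\in(0,1/4]$ be the exponent in \eqref{eps} below, which depends only on $M$. Put
\begin{equation}\label{par}
J=\lceil1/\gamma\rceil,\qquad\alpha=5\cdot3^J,\qquad\alpha_j=\alpha-5\cdot3^{J-j},\qquad\kappa=\alpha+k_0+3,
\end{equation}
and fix an integer $D\ge7(2\kappa+\alpha+5)/\gamma$. For a large integer $L$, set
\[
y=Lx_1,\qquad\lambda=1+L^2,\qquad\eta=\lambda^{-\kappa},\qquad\ell(f):=2\big\langle(f\cdot e_3)\cos y\big\rangle .
\]
Note that $\ell(Af)=\lambda\ell(f)$. Constants, including those hidden in $\lesssim$ and $O(\cdot)$, are independent of $L$ and of the solution in \eqref{bad}.

\step{I}{Choice of the coils.}
By a \emph{monomial} we mean a product of at most $D$ factors of the form $\partial^\sigma B_k\cdot e_i$ with $|\sigma|\le D$. The empty product is included. The ball contains a family $B^0$ of trigonometric polynomials for which distinct monomials are linearly independent functions.

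To see this, choose as many distinct points as there are monomials. The determinant of the values of the monomials at these points is a nonzero polynomial in the jets of $B$ at the points. Trigonometric polynomials of sufficiently high degree realize all such jets. So the determinant is nonzero for a dense set of them.

Let $\mathbf E$ denote expectation with respect to a standard Gaussian $\beta\in(\R^3)^N$. By linear independence, for $1\le j\le J$ there is a real trigonometric polynomial $w_j$ such that, for every monomial $\Pi$,
\begin{equation}\label{mom}
\big\langle w_j\,\Pi(B^0)\big\rangle=
\begin{cases}
\mathbf E\,\Pi(\beta)&\text{if $\Pi$ has degree $2j$ and contains no derivative},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
Put $w=\sum_{j\le J}\lambda^{-\alpha_j}w_j$, and define
\begin{gather*}
s_3=(\cos3y,\sin3y,0),\qquad s_2=(-\sin2y,\cos2y,0),\\
Sv=(s_3+ws_2)\times v,\qquad\mathsf O=\mathrm{Id}+\eta S+\tfrac12\eta^2S^2 .
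\end{gather*}
We have
\begin{equation}\label{pol}
s_3\times s_2=(\cos y)\,e_3,\qquad s_3\cdot s_2=\sin y,
\end{equation}
and the entries of $s_3\otimes s_2+s_2\otimes s_3$ are combinations of $\sin y$, $\cos5y$ and $\sin5y$.

Let $\mathcal Y$ be the space of $SO(3)$-equivariant polynomial maps $(\R^3)^N\to\R^3$ of degree at most $D$. We claim that there is a family $b$ of trigonometric polynomials, of degree bounded independently of $L$ and with coefficients $O(\eta^3)$, such that
\begin{equation}\label{ann}
B:=\mathsf OB^0+2(\cos y)\,b\qquad\text{satisfies}\qquad\ell(Y(B))=0\quad\text{for all }Y\in\mathcal Y .
\end{equation}

Since $\mathsf O=e^{\eta S}+O(\eta^3)$, equivariance gives $Y(\mathsf OB^0)=\mathsf OY(B^0)+O(\eta^3)$. Also
\[
e_3\cdot S^2v=-(1+w^2+2w\sin y)\,e_3\cdot v,
\]
so $\ell(\mathsf OY(B^0))=0$ for large $L$. Consider the map $b\mapsto(Y\mapsto\ell(Y(B)))\in\mathcal Y^*$. It is polynomial with bounded coefficients, and its value at $b=0$ is $O(\eta^3)$. Its derivative at $b=0$ differs by $O(\eta)$ from the fixed linear map
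\[
b\mapsto\Big(Y\mapsto\big\langle e_3\cdot dY(B^0)[b]\big\rangle\Big).
\]
This map is onto if $b$ ranges over families of degree at most $D\deg B^0$. Indeed, if $Y$ annihilates its range, then $e_3\cdot dY(B^0(x))=0$ for all $x$. Independence of the monomials shows that $e_3\cdot Y$ is constant, and equivariance gives $Y=0$. The inverse function theorem proves the claim.

By the choice of $\kappa$, $B\to B^0$ in $C^{k_0}$. Hence $B\in\mathfrak B_M$ for large $L$. Let $(m,U)$ satisfy \eqref{bad} for this $B$.

\step{II}{Choice of the time origin.}
Translate time so that $\int e^{\lambda t}\|m(t)\|_{L^2}^2\,dt=1$. By \eqref{bad} and \eqref{hol}, the new origin corresponds to an old time in $[1/(2M),M]$. Let $T$ be the new name of the old time $M$. Put
\[
h=(\log\lambda)^2,\qquad t_0=-h/\lambda,\qquad\|f\|_\lambda:=\|e^{\lambda t/2}f\|_{L^2(t_0,\infty)}.
\]
For functions with values in a space $V$ we write $\|f\|_{\lambda,V}$. Then $T-t_0\le M$ and $\|m\|_{\lambda,L^2}\ge1/2$.

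For $t\ge0$ we have $\int_t^\infty\|m\|_{L^2}^2\le e^{-\lambda t}$. With \eqref{hol} and the bound in $W^{1,4}$, this gives $\|m(t)\|_{L^\infty}\lesssim e^{-\gamma_1\lambda t}$, where $\gamma_1=\gamma_1(M)>0$. Using this for $t\ge h/\lambda$, and \eqref{hol} for $|t|\le h/\lambda$, we also get $\|m(t)\|_{L^\infty}\lesssim\lambda^{-\gamma_0/2}$ for all $t\ge t_0$.

Let $\theta(t)=-\int_t^TU$. Integrate \eqref{LLB} from $t$ to $T$ and test with the linearly independent fields $B_k^0$. This gives $|\theta(t)|\lesssim\sup_{t'\ge t}\|m(t')\|_{L^\infty}$. Consequently, if $\gamma$ is small in terms of $\gamma_0$ and $\gamma_1$, then
\begin{equation}\label{eps}
\|m(t)\|_{L^\infty}+|\theta(t)|\le\epsilon(t)^4\quad\text{for }t\ge t_0,\qquad\epsilon(t):=\lambda^{-\gamma}e^{-\gamma\lambda t_+}.
\end{equation}

\step{III}{Removing the current from the equation.}
For $\beta\in(\R^3)^N$ put $\Theta(t)=\sum_k\theta_k(t)Z(\beta_k,\beta_k)$. Let $g(t,\beta)$ solve $\partial_tg=\Theta'g$, with $g=\mathrm{Id}$ for $t\ge T$. Write $gv=Rv+a$, where $R\in SO(3)$. Let $g_j,R_j,a_j$ be the parts of $g,R,a$ which are homogeneous of degree $j$ in $\beta$. Then $g_1=\Theta$, and for $j\ge2$ an integration by parts gives
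\[
g_j=-\int_t^T\Theta'g_{j-1}=\Theta g_{j-1}+\int_t^T\Theta\Theta'g_{j-2}.
\]
By \eqref{eps} and induction, for real or complex $\beta$,
\begin{equation}\label{gj}
|g_j(t,\beta)|\le\big(C\epsilon(t)^2|\beta|\big)^j .
\end{equation}

Each $a_j(t,\cdot)$ is equivariant. The matrices $(\sum_jjR_j)R^{\top}$ and $v\mapsto v\times a$ solve the same linear differential equation and vanish at $T$. So they coincide, that is,
\begin{equation}\label{Ra}
jR_jv=v\times a_j+\sum_{1\le i<j}(R_{j-i}v)\times a_i .
\end{equation}
In particular, $R_j$ is a polynomial in $a_1,\dots,a_j$.

Fix a norm on the polynomials of degree at most $D$, and set
\[
\chi_j:=\|a_j\|_\lambda,\qquad\Xi:=\chi_1+\dots+\chi_J<\infty .
\]
By \eqref{gj}, $\chi_j\lesssim\lambda^{-2}$ for $J<j\le D$.

Now evaluate $R$ and $a$ at $\beta=B(x)$, and define $v$ by $m=Rv+a$. Then $v=0$ for $t\ge T$, and
\begin{equation}\label{veq}
v_t+Av=-Aa+\cN(v),
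\end{equation}
where, with $m=Rv+a$,
\[
\cN(v):=R^\top\big(-Am+m\times\Delta m-|m|^2m\big)+A(v+a).
\]
Each term of $\cN$ is a product of between two and seven factors taken from $R-\mathrm{Id}$, $a$ and $v$, with at most two space derivatives in total.

\step{IV}{Expansion in powers of the coils.}
We define $v_1,\dots,v_D$ recursively by
\[
v_j=\cG(-Aa_j+\cN_j).
\]
Here $\cN_j$ is the part of $\cN(v_1+v_2+\cdots)$ of total degree $j$, where $a_i,R_i,v_i$ have degree $i$. It involves only indices $i<j$. The operator $\cG$ is the following right inverse of $\partial_t+A$.

All these functions are trigonometric polynomials, with frequencies $qLe_1+\xi$ where $q\in\mathbb Z$ and $|q|+|\xi|\lesssim1$. On such a mode $A$ acts by $\mu=1+(qLe_1+\xi)\cdot(qLe_1+\xi)$, and we set
\[
\cG_\mu f(t)=-\int_t^\infty e^{-\mu(t-t')}f(t')\,dt'\quad(q=0),\qquad\cG_\mu f(t)=\int_{t_0}^te^{-\mu(t-t')}f(t')\,dt'\quad(q\ne0).
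\]
For later use, allow $\xi$ to be complex with $|\xi|\lesssim\lambda^{1/4}$. Then $|\mu|\lesssim\lambda^{1/2}$ if $q=0$, and $\operatorname{Re}\mu\ge0.9\lambda$ if $q\neq0$. Put
\[
\epsilon_j(t):=\lambda^{-\gamma j}\exp\big(-\min\{\gamma j,3/4\}\,\lambda t_+\big),
\]
so that $\epsilon_1=\epsilon$ and $\epsilon_i\epsilon_j\le\epsilon_{i+j}$. In both cases, Young's inequality and direct integration give
\begin{equation}\label{green}
\lambda\|\cG_\mu f\|_\lambda\lesssim\|f\|_\lambda,\qquad\qquad|f|\le\epsilon_j\ \Longrightarrow\ \lambda|\cG_\mu f|\lesssim h\,\epsilon_j .
\end{equation}

Express the $R_i$ through \eqref{Ra} and unwind the recursion. Each Fourier coefficient of $a_j$, $R_j$ or $v_j$ becomes a homogeneous polynomial of degree $j$ in the Fourier coefficients of $B$. The coefficients of this polynomial are combinations of boundedly many \emph{elementary terms}. An elementary term of degree $j$ is a function of $t$, built from one coefficient of each of $a_{i_1}(t,\cdot),\dots,a_{i_e}(t,\cdot)$, with $i_1+\dots+i_e=j$. It is built by taking products and applying at most $2j$ operators $\cG_\mu$, each accompanied by frequency factors of total size $O(\lambda)$.

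By \eqref{gj} and \eqref{green}, such a term $f$ satisfies
\begin{equation}\label{term}
|f|\lesssim\epsilon_j,\qquad\|f\|_\lambda\lesssim\chi_i\quad\text{for each }i\in\{i_1,\dots,i_e\}.
\end{equation}
For the first bound, the spare factor $\lambda^{-\gamma j}$ in \eqref{gj} absorbs $h^{2j}$. For the second, measure the factor containing the chosen $a_i$ in $\|\cdot\|_\lambda$ at each product, and the other factors in the supremum norm. The same description applies to $\cN_j$, except that each of its terms is $O(\lambda)$ times a product of at least two elementary terms.

\step{V}{The remainder.}
Let $v^\flat=\sum_{j\le D}v_j$, $m^\flat=Rv^\flat+a$ and $r=v-v^\flat$. Then
\[
r_t+Ar=\cN(v)-\cN(v^\flat)+e,\qquad e:=-A\Big(a-\sum_{j\le D}a_j\Big)+\cN(v^\flat)-\sum_{j\le D}\cN_j .
\]
By \eqref{gj} and \eqref{term}, $|e|\lesssim\lambda\epsilon_D$. Moreover,
\begin{equation}\label{diff}
\begin{aligned}
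\cN(v)-\cN(v^\flat)={}&R^\top\Delta(Rr)-\Delta r+R^\top\dv\big(m\times\nabla(Rr)+Rr\times\nabla m^\flat\big)\\
&-R^\top\big(|m|^2m-|m^\flat|^2m^\flat\big).
\end{aligned}
\end{equation}
We have $\|R-\mathrm{Id}\|_{C^2}+|m|+|m^\flat|+\lambda^{-1/2}|\nabla m^\flat|\lesssim\epsilon$. With $\Lambda=(\lambda+A)^{1/2}$, it follows that
\begin{equation}\label{lip}
\big\|\Lambda^{-1}\big(\cN(v)-\cN(v^\flat)\big)\big\|_{L^2}\lesssim\epsilon\,\|\Lambda r\|_{L^2}.
\end{equation}

Let $\zeta$ be a Fourier coefficient of $e^{\lambda t/2}r$, on a mode where $A$ acts by $\mu$. It solves an equation $\zeta'+(\mu-\lambda/2)\zeta=f$ and tends to zero at $+\infty$. Multiply by $\overline\zeta$. Integrate from $t_0$ if $\mu>\lambda/2$, and from $+\infty$ otherwise. In both cases,
\[
\sup|\zeta|^2+|\mu-\lambda/2|\int_{t_0}^\infty|\zeta|^2\lesssim|\zeta(t_0)|^2+\int_{t_0}^\infty|f||\zeta| .
\]
Let $\mathcal E^2$ be the sum of the left-hand sides over all modes, and let $\phi=e^{-\gamma\lambda t_+/2}$. Since $\lambda\int_{t_0}^\infty\phi^2\lesssim h$, we have $\|\phi\Lambda r\|_{\lambda,L^2}\lesssim h^{1/2}\mathcal E$. Summing over the modes and using \eqref{lip}, we find that $\mathcal E$ is finite and
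\[
\mathcal E^2\lesssim e^{-h}+h\lambda^{-\gamma}\mathcal E^2+h^{1/2}\|\phi^{-1}\Lambda^{-1}e\|_{\lambda,L^2}\,\mathcal E .
\]
Thus $\mathcal E\lesssim\lambda^{1-\gamma D}$. The modes of $r$ with $|\mu-\lambda/2|<\lambda/4$ are absent from $v^\flat$, so they vanish after time $T$. Therefore
\begin{equation}\label{rem}
\|r\|_{\lambda,H^1}\lesssim\lambda^{1/2}\mathcal E\lesssim\lambda^{2-\gamma D}.
\end{equation}

By \eqref{gj}, \eqref{term} and \eqref{rem}, we have $1/2\le\|m\|_{\lambda,L^2}\lesssim\Xi+\lambda^{-2}$. Hence
\begin{equation}\label{low}
\Xi\gtrsim1,\qquad\chi_j\lesssim\Xi\quad\text{for all }j\le D .
\end{equation}

\step{VI}{The cancellation forced by $m(T)=0$.}
Apply $e^{\lambda t}\ell$ to \eqref{veq} and integrate over $(t_0,\infty)$. By \eqref{ann}, $\ell(a_j)=0$ for $j\le D$. Thus
\[
-e^{-h}\ell(v(t_0))=\sum_{j\le D}\int_{t_0}^\infty e^{\lambda t}\ell(\cN_j)\,dt+\int_{t_0}^\infty e^{\lambda t}\ell\big(\cN(v)-\cN(v^\flat)+e\big)\,dt .
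\]
We estimate the last integral. From \eqref{diff},
\[
|\ell(\cN(v)-\cN(v^\flat))|\lesssim\lambda^{1/2}\|r\|_{H^1}\big(\|R-\mathrm{Id}\|_{C^2}+\|m\|_{L^2}+\|m^\flat\|_{H^1}\big).
\]
By \eqref{rem}, this contributes $O(\lambda^{3-\gamma D}\Xi)$.

The tails of the series for $a$ and $R$ beyond degree $D$ are $O(\epsilon^{2D})$ in $C^2$. So the terms of $e$ containing a tail contribute $O(\lambda^{1-\gamma D})$. Every other term of $e$ is a product of two to seven factors of total degree greater than $D$. One factor has degree greater than $D/7$, and its weighted norm is $O(\lambda^{-\gamma D/7})$ by the first bound in \eqref{term}. A second factor has weighted norm $O(\Xi)$, the others are bounded, and the derivatives cost $O(\lambda)$. Using \eqref{low}, we conclude that
\begin{equation}\label{canc}
\Big|\sum_{j\le D}\int_{t_0}^\infty e^{\lambda t}\ell(\cN_j)\,dt\Big|\lesssim\lambda^{3-\gamma D/7}\,\Xi^2 .
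\end{equation}

\step{VII}{Reduction to constant coils.}
Keep the functions $a_i(t,\cdot)$ fixed. By Step-IV and \eqref{low}, the $j$-th integral in \eqref{canc} is a polynomial in the Fourier coefficients of $B$, with coefficients $O(\lambda\Xi^2)$. Insert \eqref{ann} and expand in $\eta$.

The functional $\ell$ sees only modes with $q=\pm1$, while $S$ has modes $q=\pm2,\pm3$. So the terms of order $1$ and $\eta$ vanish, and at order $\eta^2$ only the terms with one $s_3$ and one $ws_2$ remain. The integral therefore equals
\[
\eta^2\,\mathcal T_j[B^0,w]+O(\lambda\eta^3\Xi^2),
\]
where $\mathcal T_j$ is linear in $w$ and has the form
\[
\mathcal T_j[B^0,w]=\sum_{\xi_1,\dots,\xi_j}\widehat w(-\xi_1-\dots-\xi_j)\,K_j(\xi_1,\dots,\xi_j)\big[\widehat{B^0}(\xi_1),\dots,\widehat{B^0}(\xi_j)\big].
\]

The multilinear form $K_j$ depends on the $\xi_i$ only through frequency factors and the parameters $\mu$ of the operators $\cG_\mu$. By Step-IV, it is holomorphic and $O(\lambda\Xi^2)$ on the polydisc $|\xi_i|\le\lambda^{1/4}$. On the fixed spectrum of $B^0$, it thus differs from its Taylor polynomial of degree $D$ by $O(\lambda^{1-D/4}\Xi^2)$.

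Each term of that Taylor polynomial produces means $\langle w\,\Pi(B^0)\rangle$. For a nonconstant term, $\Pi$ contains a derivative, and the mean vanishes by \eqref{mom}. For the constant term, note that $K_j(0)[\beta,\dots,\beta]=\mathcal T_j[\beta,1]$ when $\beta$ is a constant family. So \eqref{mom} gives
\[
\sum_{j\le D}\mathcal T_j[B^0,w]=\sum_{j\le J}\lambda^{-\alpha_j}\,\mathbf E\,\mathcal T_{2j}[\beta,1]+O(\lambda^{1-D/4}\Xi^2).
\]
Combining this with \eqref{canc} and the choice of $\kappa$ and $D$, we obtain
\begin{equation}\label{up}
\Big|\sum_{j\le J}\lambda^{-\alpha_j}\,\mathbf E\,\mathcal T_{2j}[\beta,1]\Big|\lesssim\lambda^{-\alpha-2}\,\Xi^2 .
\end{equation}

\step{VIII}{Positivity.}
We claim that, for $1\le j\le J$,
\begin{equation}\label{pos}
\mathbf E\,\mathcal T_{2j}[\beta,1]\ge c\lambda^{-1}\chi_j^2-C\lambda\,\Xi\sum_{i<j}\chi_i .
\end{equation}
A term of $\cN_{2j}$ is either bilinear in $a_j$ or contains some $a_i$ with $i<j$. By \eqref{term}, the terms of the second kind are bounded by the last sum in \eqref{pos}.

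To compute the bilinear terms, let $\bar v=\cG(-Aa_j)$ and $\bar m=\bar v+a_j$. By \eqref{Ra}, their sum is
\begin{equation}\label{bil}
A\bar m\times\bar m+\frac1j\big(A\bar m\times a_j-A(\bar v\times a_j)\big).
\end{equation}
For constant $\beta$ and $w=1$, equivariance gives $a_j(t,\mathsf O\beta)=\mathsf Oa_j(t,\beta)$ up to order $\eta^2$. If $s_3$ and $s_2$ occur in the same factor of \eqref{bil}, the result is a combination of $\sin y$, $\cos5y$ and $\sin5y$, which $\ell$ annihilates. If they occur in different factors, we use the following consequence of \eqref{pol}:
\[
\ell\big((s_3\times P)\times(s_2\times P')\big)=(P\cdot e_3)(P'\cdot e_3),\qquad P,P'\in\R^3 .
\]

Put $z(t)=e_3\cdot a_j(t,\beta)$, extended by zero outside $[t_0,T]$. For $q=2,3$, put $\mu_q=1+q^2L^2$ and $f_q=z-\mu_q\cG_{\mu_q}z$. The contribution of \eqref{bil} to $\mathcal T_{2j}[\beta,1]$ is
\[
\mathcal Q=\int_{t_0}^\infty e^{\lambda t}\Big[(\mu_3-\mu_2)f_3f_2+\frac1j\,z\big((\mu_3-\lambda)f_3-(\mu_2-\lambda)f_2\big)\Big]dt .
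\]
Let $\widetilde z(\omega)$ be the Fourier transform in time of $e^{\lambda t/2}z$, and let $\varsigma=i\omega-\lambda/2$. The transform of $e^{\lambda t/2}f_q$ is $\varsigma(\varsigma+\mu_q)^{-1}\widetilde z$. Since $\varsigma(\varsigma+\lambda)=-|\varsigma|^2$, Plancherel's theorem gives $\mathcal Q=\frac1{2\pi}\int\Sigma_j|\widetilde z|^2d\omega$, where
\begin{align*}
\Sigma_j(\omega)&=(\mu_3-\mu_2)|\varsigma|^2\operatorname{Re}\Big[\frac1{(\varsigma+\mu_3)(\overline\varsigma+\mu_2)}-\frac1{j(\varsigma+\mu_3)(\varsigma+\mu_2)}\Big]\\
&=(\mu_3-\mu_2)|\varsigma|^2\,\frac{(1+\frac1j)\,\omega^2+(1-\frac1j)(\mu_2-\frac\lambda2)(\mu_3-\frac\lambda2)}{|\varsigma+\mu_2|^2\,|\varsigma+\mu_3|^2}\ \gtrsim\ \frac{\lambda\omega^2}{\lambda^2+\omega^2}.
\end{align*}

The support of $z$ has length at most $M$, so $|\widetilde z|^2\le M\|z\|_\lambda^2$. The frequencies $|\omega|\le1/M$ thus carry at most $2\|z\|_\lambda^2$ of the total mass $2\pi\|z\|_\lambda^2$. Hence $\mathcal Q\gtrsim\lambda^{-1}\|z\|_\lambda^2$. Finally, $Y\mapsto\mathbf E|e_3\cdot Y(\beta)|^2$ is positive definite on $\mathcal Y$, so $\mathbf E\|z\|_\lambda^2\gtrsim\chi_j^2$. This proves \eqref{pos}.

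\step{IX}{Conclusion.}
The $\alpha_j$ increase with $j$. So \eqref{up} and \eqref{pos} give
\[
\sum_{j\le J}\lambda^{-1-\alpha_j}\chi_j^2\lesssim\lambda^{-\alpha-2}\Xi^2+\sum_{i<J}\lambda^{1-\alpha_{i+1}}\,\Xi\,\chi_i .
\]
By Young's inequality, the $i$-th term of the last sum can be absorbed on the left, at the price of $C\lambda^{3+\alpha_i-2\alpha_{i+1}}\Xi^2$. By \eqref{par},
\[
2\alpha_{i+1}-\alpha_i=\alpha+5\cdot3^{J-i-1}\ge\alpha+5 .
\]
Since $\alpha_j\le\alpha$, we arrive at $\lambda^{-\alpha-1}\Xi^2\lesssim\lambda^{-\alpha-2}\Xi^2$. As $0<\Xi<\infty$, this is false for large $L$. Hence $\mathfrak B_M$ has empty interior, and the complement of $\bigcup_M\mathfrak B_M$ is the required residual set.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
It suffices to show that (H) holds on a residual set when $N\ge n+1$. The families $\beta\in(\R^3)^N$ of rank at most one form a set of codimension $2(N-1)>n$. Near any other family we may assume, after relabelling, that $\beta_1,\beta_2$ are independent. The Gram entries involving $\beta_1$ or $\beta_2$ then define a submersion into $\R^{2N-1}$.

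So, away from rank at most one, the $1$-jets of $B$ at which $dG$ is not injective have codimension at least $2N-n>n$. The pairs of values of $B$ with equal Gram matrices have codimension at least $2N-1>2n$. All these sets are semialgebraic. By the multijet transversality theorem, a residual set of families avoids them.
\end{proof}

\end{document}
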